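# Rotational Invariance and Equivariance at Polynomial Cost with Truncated Symmetric Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant architectures are universal, but universality theorems leave open whether building in the symmetry makes an easy function expensive. We bound this cost for 3D rotations. Let the inputs and outputs be tensors of type at most $L$. Every equivariant polynomial given by an unconstrained tensor train, formula or determinant is computed exactly by a Clebsch–Gordan network of polynomial size whose hidden features also have type at most $L$. For general arithmetic circuits the size is quasi-polynomial. This yields an efficient first fundamental theorem for $SO(3)$ and $O(3)$: such a polynomial has a small division-free circuit in the generating invariants, even when every expansion in them is exponentially long. For Lipschitz functions, one fixed truncated network of polynomial size converts any unconstrained approximation into an exactly equivariant one of nearly the same accuracy.

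## 1 Introduction

The energy of a molecule is unchanged by a rotation, while its forces and response tensors rotate with it. Two kinds of model enforce this exactly. The first evaluates generating invariants and passes them to an ordinary network [1, 2]. The second combines spherical tensors by Clebsch–Gordan (CG) products and discards all components above a cutoff type [3, 4, 5]. In both, every intermediate quantity is constrained.

The theory of these models mostly describes which functions they can represent. Zhang, Wang, Zhang, Dong and He [6] use symmetric tensor networks to construct invariants $g_i$ and equivariants $t_j$ such that every equivariant polynomial is of the form

$$h=\sum_j q_j(g_1,\dots,g_k)\,t_j. \tag{1}$$

They leave for future work the balance between expressivity and efficiency, and the use of low-rank tensor networks. Formula (1) gives no bound on the cost of the $q_j$. Likewise, the universality theorem for tensor field networks [7] lets the hidden types grow with the degree of the target.

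A small example shows the difficulty. For an even number of vectors $x_i\in\mathbb R^3$ and a standard Gaussian vector $\zeta$, let

$$f(x_1,\dots,x_n)=\mathbb E\prod_{i=1}^n (x_i\cdot\zeta). \tag{2}$$

Quadrature evaluates this invariant in $O(n^3)$ operations. Coupling the vectors one at a time also works, but passes through type $n/2$. The natural expression in the generators $x_i\cdot x_j$ is the hafnian, which is as hard as the permanent. Every other expression also has exponentially many terms (Proposition 5.3). One might therefore expect scalar and truncated models to need exponential size.

We prove that they do not. Our contributions are as follows.

1. An equivariant polynomial of $n$ tensors of type at most $L$, given by a tensor train of length $D$ and bond dimension $\chi$, has a CG network with cutoff $L$ and size $(nLD\chi)^{O(1)}$. The train need not have any symmetry. For general circuits we obtain quasi-polynomial size (Theorem 4.2).

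2. One CG network with cutoff $L$ and size $(nL/\varepsilon)^{O(1)}$ makes every approximation of every Lipschitz equivariant function exactly equivariant, at an additional error $\varepsilon$ (Theorem 4.4).

3. For fixed $L$, the polynomials $q_j$ in (1) can be chosen with circuits of polynomial size whenever $h$ has a small tensor train (Theorem 5.1). In particular, (2) has a polynomial-size circuit in the inner products.

The proof expands an invariant in noncrossing spinor diagrams. There are exponentially many, but a rule of Lascoux and Schützenberger [8] lets us sum them by a recursion over intervals. Placing each input at the midpoint of its spinor legs keeps the whole recursion within the cutoff.

## 2 Preliminaries

Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. In size bounds, every parameter is read as being at least 2.

### 2.1 Cartesian and spherical tensors

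Let $G$ be $SO(3)$ or $O(3)$, and let $V_l$ be the real irreducible representation of type $l$ and dimension $2l+1$. For $O(3)$ each tensor also has a parity, which we omit from the notation. Fix $L\ge1$. The input is

$$x=(x_1,\dots,x_n)\in V=V_{l_1}\oplus\dots\oplus V_{l_n},\qquad l_i\le L.$$

A Cartesian tensor of rank at most $L$ is such a tuple after a change of basis. A map $h:V\to V_l$ is *equivariant* if $h(Rx)=Rh(x)$ for all $R\in G$. Several outputs are treated one at a time.

For $|l'-l''|\le l\le l'+l''$ there is a nonzero $SO(3)$-equivariant bilinear map $V_{l'}\times V_{l''}\to V_l$, unique up to scale. This is the CG product $(a\otimes b)_l$. For other $l$ there is none. The same holds after complexification.

### 2.2 Tensor trains and circuits

A *tensor train* of length $D$ and bond dimension $\chi$ for a polynomial $f$ on $V$ is an identity

$$f(x)=A_1(x)A_2(x)\cdots A_D(x).$$

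Each $A_k$ is a matrix of affine functions with at most $\chi$ rows and columns, $A_1$ is a row, and $A_D$ is a column. This model is also called an algebraic branching program.

An *arithmetic circuit* computes from variables and constants by additions and multiplications. A *formula* is a circuit that does not reuse intermediate results. We use three standard facts.

- **(F1)** A formula of size $s$ gives a tensor train with $D,\chi=O(s)$ [9].
- **(F2)** The determinant of an $s\times s$ matrix of affine functions has a tensor train with $D,\chi=s^{O(1)}$ [10].
- **(F3)** A polynomial of degree at most $D$ with a circuit of size $s$ has a formula of size $(sD)^{O(\log D)}$ [11].

### 2.3 Clebsch–Gordan networks

**Definition 2.1.** A *CG network with cutoff $L$* is a sequence of maps $V\to V_l$ with $l\le L$, called features. Each feature is one of the following:

- an input $x_i$, the scalar $1$, or zero;
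- a linear combination, with constant coefficients, of two earlier features of the same type;
- a CG product of two earlier features.

The *size* is the number of features, and the network *computes* each of them. For $O(3)$, every feature must have a definite parity.

Every feature is an equivariant polynomial. There are no divisions or choices of frame, so inputs with nontrivial symmetry need no special treatment.

### 2.4 Spinors

Let $E=\mathbb C^2$, with basis $\xi_0,\xi_1$, and let $S_a=\operatorname{Sym}^aE$. The group $SU(2)$ acts on these spaces, and on $V$ through $SO(3)$. For $a\equiv b\pmod 2$,

$$\operatorname{Hom}(S_b,S_a)\cong\bigoplus_{l=|a-b|/2}^{(a+b)/2}V_l\otimes\mathbb C. \tag{3}$$

In particular, $\operatorname{End}(S_L)$ contains each of the types $0,\dots,L$ once. We use this to regard the input $x_i$ as a matrix $X_i=X_i(x)\in\operatorname{End}(S_L)$, and we put $X_0=I$.

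For $v\in E$, let $\partial_v$ be the derivation of the symmetric algebra with $\partial_vu=\det(v,u)$ for $u\in E$. A matrix $X\in\operatorname{End}(S_L)$ defines a linear form on $E^{\otimes2L}$ by

$$X[v_1\otimes\dots\otimes v_{2L}]=\partial_{v_1}\cdots\partial_{v_L}\,X(v_{L+1}\cdots v_{2L}). \tag{4}$$

For $U\in SU(2)$ we have $U\partial_vU^{-1}=\partial_{Uv}$, and hence

$$X_i(x)[U^{\otimes2L}\tau]=X_i(U^{-1}x)[\tau]. \tag{5}$$

For $\mathbf i\in\{0,\dots,n\}^D$, let $X_{\mathbf i}[\,\cdot\,]$ be the tensor product of the forms $X_{i_1}[\,\cdot\,],\dots,X_{i_D}[\,\cdot\,]$. It is a linear form on $E^{\otimes N}$, where $N=2LD$.

## 3 Truncated networks for invariant polynomials

In this section $G=SO(3)$.

### 3.1 Noncrossing diagrams

Put $\omega=\xi_1\otimes\xi_0-\xi_0\otimes\xi_1$. For a noncrossing perfect matching $\pi$ of $\{1,\dots,N\}$, let $\omega_\pi\in E^{\otimes N}$ be the tensor with one copy of $\omega$ on each arc. The first factor of $\omega$ sits at the left endpoint. The tensors $\omega_\pi$ span the $SU(2)$-invariants of $E^{\otimes N}$ [12].

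For $w\in\{0,1\}^N$, write $\xi_w=\xi_{w_1}\otimes\dots\otimes\xi_{w_N}$ and $\nu_w(k)=w_1+\dots+w_k$. Let $o_\pi(k)$ be the number of arcs with left endpoint at most $k$. A *labelling* of $(w,\pi)$ is a map $H:\pi\to\mathbb Z_{\ge0}$ such that

$$
\begin{aligned}
H(\alpha)&\le H(\beta) &&\text{if $\beta$ is nested inside $\alpha$},\\
H(\alpha)+o_\pi(k)&\le\nu_w(k)&&\text{if $k$ is the left endpoint of $\alpha$}.
\end{aligned}\tag{6}
$$

Let $c(w,\pi)$ be the number of labellings.

**Lemma 3.1.** *Every $SU(2)$-invariant tensor $T=\sum_wT_w\xi_w$ satisfies*

$$T=\sum_\pi\Big(\sum_wT_w\,c(w,\pi)\Big)\omega_\pi .$$

For $N=4$, this reads $T=T_{1100}\,\omega_{(14)(23)}+(T_{1100}+T_{1010})\,\omega_{(12)(34)}$. The lemma is a form of the Lascoux–Schützenberger rule for Grassmannian Kazhdan–Lusztig polynomials at $q=1$ [8, 13]. Appendix A gives a direct proof.

### 3.2 Spinor programs

A *spinor program* is a directed multigraph with vertex layers $0,\dots,N$, where $N=2LD$. Layers $0$ and $N$ have one vertex each. An edge of *step* $r$ goes from layer $r-1$ to layer $r$. Every edge $e$ has a bit and a weight $\kappa(e)\in\mathbb C$. Edges of step $r\equiv L\pmod{2L}$ also have an index $i(e)\in\{0,\dots,n\}$.

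A path $\gamma$ through all layers determines a word $w(\gamma)$, an index sequence $\mathbf i(\gamma)$, and the product $\kappa(\gamma)$ of its weights. Set

$$T_{\mathbf i}=\sum_{\gamma:\ \mathbf i(\gamma)=\mathbf i}\kappa(\gamma)\,\xi_{w(\gamma)}.$$

The program *represents* the polynomial $\sum_{\mathbf i}X_{\mathbf i}[T_{\mathbf i}]$. It is *symmetric* if every $T_{\mathbf i}$ is $SU(2)$-invariant.

**Lemma 3.2.** *An invariant polynomial with a tensor train of length $D$ and bond dimension $\chi$ is represented by a symmetric spinor program with $(nLD\chi)^{O(1)}$ edges.*

The proof is in Appendix B.

### 3.3 Summing all diagrams

Fix a symmetric spinor program representing $f$. Let $a(r)$ be the distance from $r$ to the nearest multiple of $2L$, and put $W_r=S_{a(r)}$. Then

$$a(r)\le L,\qquad a(r)\equiv r\pmod2. \tag{7}$$

For an edge $e$ of step $r$, let $\bar r\in\{1,\dots,2L\}$ be the residue of $r$ modulo $2L$. For $v\in E$, define $M_e(v):W_r\to W_{r-1}$ by

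$$M_e(v)=\kappa(e)\cdot\begin{cases}\partial_v,&\bar r<L,\\ \partial_v\circ X_{i(e)},&\bar r=L,\\ \text{multiplication by }v,&\bar r>L.\end{cases}$$

For a path $\gamma=(e_{s+1},\dots,e_t)$ from layer $s$ to layer $t$, put

$$M_\gamma(v_{s+1}\otimes\dots\otimes v_t)=M_{e_{s+1}}(v_{s+1})\cdots M_{e_t}(v_t),$$

and extend linearly. By (4), a full path has $M_\gamma=\kappa(\gamma)X_{\mathbf i(\gamma)}[\,\cdot\,]$. Applying Lemma 3.1 to each $T_{\mathbf i}$ gives

$$f=\sum_\gamma\sum_\pi c(w(\gamma),\pi)\,M_\gamma(\omega_\pi). \tag{8}$$

To evaluate (8), attach a counter to the graph. Replace each vertex by $N+1$ copies $u$, with counter values $\nu(u)=0,\dots,N$, and let every edge increase the counter by its bit. In layer $0$ keep only the copy $u_0$ with counter $0$.

Let $u$ lie in layer $s$ and $u'$ in layer $t$, where $t-s$ is even and nonnegative. For an integer $z\ge0$ we define $Z(u,u',z)\in\operatorname{Hom}(W_t,W_s)$. If $s=t$, it is $I$ for $u=u'$ and $0$ otherwise. If $s<t$, then

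$$
Z(u,u',z)=\sum_{e:\,u\to u_1}\ \sum_{e':\,u_2\to u_3}\ \sum_{z'=z+1}^{\nu(u_1)}
C_{e,e'}\big(Z(u_1,u_2,z')\big)\;Z\Big(u_3,u',z+\frac{k-s}2\Big). \tag{9}
$$

Here $e'$ runs over the edges of steps $k=s+2,s+4,\dots,t$, and

$$C_{e,e'}(Y)=M_e(\xi_1)\,Y\,M_{e'}(\xi_0)-M_e(\xi_0)\,Y\,M_{e'}(\xi_1).$$

**Proposition 3.3.** *We have $f=\sum_{u'}Z(u_0,u',0)$, where $u'$ runs over layer $N$. If the program has $K$ edges, this sum is computed by a CG network with cutoff $L$ and size $n+(KN)^{O(1)}$.*

The proof is in Appendix C. Together with Lemma 3.2, it gives the invariant case of our main result.

**Theorem 3.4.** *An $SO(3)$-invariant polynomial on $V$ with a tensor train of length $D$ and bond dimension $\chi$ is computed by a CG network with cutoff $L$ and size $(nLD\chi)^{O(1)}$.*

## 4 Extension to equivariant functions

### 4.1 Polynomial maps

Equivariants are gradients of invariants [2, 6]. Reverse-mode differentiation [14] computes these gradients without raising the cutoff.

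**Lemma 4.1.** *Let $l\le L$. Suppose an $SO(3)$-invariant $F(x,y)$ on $V\oplus V_l$ has a CG network with cutoff $L$ and size $S$. Then $\nabla_yF(x,0)$ has one of size $O(S)$.*

**Theorem 4.2 (main theorem).** *Let $G$ be $SO(3)$ or $O(3)$, let $l\le L$, and let $h:V\to V_l$ be an equivariant polynomial map.*

1. *If each coordinate of $h$ has a tensor train of length $D$ and bond dimension $\chi$, then $h$ is computed by a CG network with cutoff $L$ and size $(nLD\chi)^{O(1)}$.*
2. *If each coordinate is given by a formula or determinant of size $s$, then size $(nLs)^{O(1)}$ suffices.*
3. *If $h$ has degree at most $D$ and an arithmetic circuit of size $s$, then size $(nL)^{O(1)}(sD)^{O(\log D)}$ suffices.*

Both statements are proved in Appendix D. Conversely, a CG network of size $S$ is an arithmetic circuit of size $O(L^3S)$. Thus a family of equivariant maps of polynomially bounded degree and dimension has quasi-polynomial circuits if and only if it has quasi-polynomial CG networks with cutoff $L$.

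The cutoff cannot be lowered by more than a constant factor, even if the inputs are exempt from it and the size is unlimited.

**Proposition 4.3.** *Suppose every multilinear $SO(3)$-invariant of four tensors of type $L$ is computed by a network whose CG products all have output type at most $L'$. Then $L'\ge(2L-2)/3$.*

The proof is in Appendix G.

### 4.2 Lipschitz maps

Let $B$ be the unit ball of $V$. For a map $\Phi$ with values in $V_l$, let $\Phi_a$ denote its coordinates in a fixed orthonormal basis.

**Theorem 4.4.** *Let $l\le L$ and $0<\varepsilon<1/2$. There is a CG network with cutoff $L$ and size $(nL/\varepsilon)^{O(1)}$ that computes, for $1\le k\le K=(nL/\varepsilon)^{O(1)}$,*

- *the coordinates of invariant maps $m_k:V\to V$ with $m_k(B)\subseteq B$, and*
- *equivariant maps $t_{ka}:V\to V_l$ for $1\le a\le2l+1$,*

*with the following property. For every equivariant 1-Lipschitz map $h:B\to V_l$ with $|h|\le1$, and every function $\Phi:B\to V_l$,*

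$$\sup_{x\in B}\Big|h(x)-\sum_{k,a}\Phi_a(m_k(x))\,t_{ka}(x)\Big|\le\sup_B|h-\Phi|+\varepsilon. \tag{10}$$

The proof is in Appendix E. The sum in (10) is exactly equivariant and has the shape of (1). Its features do not depend on the target, and the functions applied to them are copies of $\Phi$. In particular, $\Phi$ may be a neural network or circuit of any depth and degree. If it has size $s$, the equivariant model has size $(nL/\varepsilon)^{O(1)}s$.

## 5 Generators and vector inputs

We now return to (1). A polynomial is *multihomogeneous* if it is homogeneous in each input. The tensor network generators of [6] have this property.

**Theorem 5.1 (efficient first fundamental theorem).** *Let $g_1,\dots,g_k$ be multihomogeneous generators of $\mathbb R[V]^G$ of positive degree. Let $t_1,\dots,t_M$ be multihomogeneous generators of the module of equivariant polynomial maps $V\to V_l$, where $l\le L$. In each case of Theorem 4.2, let $S$ be the stated size bound. Then*

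$$h=\sum_jq_j(g_1,\dots,g_k)\,t_j,$$

*where the nonzero $q_j$ are computed by an arithmetic circuit of size $n^{O_L(1)}S$.*

The proof is in Appendix F. For vector inputs, the invariants of $O(3)$ are generated by inner products, and those of $SO(3)$ by inner and triple products [15]. Taking $L=1$ gives the following.

**Corollary 5.2.** *An $O(3)$-invariant polynomial of $n$ vectors with a tensor train of length $D$ and bond dimension $\chi$ has a circuit of size $(nD\chi)^{O(1)}$ in the inner products $x_i\cdot x_j$. For $SO(3)$ the same holds with the triple products added.*

The reuse of intermediate results in (9) cannot be replaced by a short list of diagrams.

**Proposition 5.3.** *For even $n$, there is a division-free circuit of size $n^{O(1)}$ that agrees with the hafnian on all symmetric $n\times n$ matrices of rank at most 3. However, every polynomial in inner and triple products that equals (2) has at least $2^{n/2}/(n+1)$ monomials.*

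The proof is in Appendix G.

## 6 Consequences for geometric graph neural networks

**Hidden angular momentum.** Recursive constructions of atomic descriptors repeatedly couple the current features to the inputs and then mix channels [16, 17]. Such a recursion is a tensor train whose bond dimension is the feature dimension. By Theorem 4.2, all its hidden types above the input and output types can be removed at polynomial cost.

**Cheap products.** The only nonlinear operations in (9) are products of matrices with at most $L+1$ rows and columns. Matrix products were proposed as a substitute for CG products in [18]. Our proof shows that matrices of this size already give the polynomial bound of Theorem 3.4.

**Permutations.** Our networks receive an ordered tuple. If the tensors have already been summed over neighbours, as in the atomic cluster expansion [19], the output remains permutation invariant. We make no claim about lowering the types used in that summation, where high types can be necessary [20].

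## 7 Related work

**Theory of invariant and equivariant functions.** Representations of the form (1) appear in [1, 2, 6], and the universality of tensor field networks is proved in [7]. Recent work computes minimal generators [21] and bounds the degrees of separating invariants for point clouds [22]. These results do not compare the cost of a given function with its cost in an unconstrained model. Fast algorithms for CG products [23, 24] reduce the cost of one layer and complement our bounds on the number of products.

**Complexity of rewriting invariants.** The closest result we know is due to Bläser and Jindal [25]. They showed that an easy symmetric polynomial is an easy polynomial in the elementary symmetric functions. Their proof inverts the generators by power series, which uses their algebraic independence. Dahan, Schost and Wu [26] treat finite groups through primary and secondary invariants. Rotational generators satisfy relations, so the $q_j$ are not unique and must be chosen well. To our knowledge, Theorems 4.2 and 5.1 are the first polynomial bounds of this kind for rotations. Known algorithms for permanents and hafnians of low rank [27, 28] start from a factorization of the matrix, so they do not give the circuit of Proposition 5.3.

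**Diagrams and frames.** The noncrossing basis is classical [12], and its dual basis is described by Kazhdan–Lusztig theory [8, 13]. Recursion (9) is a matrix-valued version of the intersection of a context-free grammar with a finite automaton [29]. The averaging in Theorem 4.4 draws on frame averaging [30], weighted frames [31] and max filtering [32]. The new step there is computing the averages in polynomial size within the cutoff.

## 8 Conclusion and Discussion

For tensor trains, formulas and determinants, imposing rotational symmetry on every intermediate feature and truncating at the input and output type costs only a polynomial increase in size. The same holds for arbitrary approximations of Lipschitz functions, up to an inverse-polynomial error.

Some questions remain open. For exact simulation of general circuits our bound is quasi-polynomial, and we do not know whether it can be made polynomial. Our exponents are large, and we count exact real operations without addressing conditioning or training. Finally, the noncrossing expansion is special to $SU(2)$, and we do not know an analogue of Theorem 4.2 for all compact groups.

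## Appendix A. Proof of Lemma 3.1

Define linear forms $\lambda_\pi$ on $E^{\otimes N}$ by $\lambda_\pi(\xi_w)=c(w,\pi)$. Since the $\omega_\rho$ span the invariants, it suffices to prove $\lambda_\pi(\omega_\rho)=\delta_{\pi\rho}$ for every even $N$.

Let $p$ and $q$ be words of lengths $k-1$ and $N-k-1$. We claim that

$$c(p10q,\pi)-c(p01q,\pi)=\begin{cases}c(pq,\pi'),&(k,k+1)\in\pi,\\0,&\text{otherwise},\end{cases} \tag{11}$$

where $\pi'$ is $\pi$ with the arc $(k,k+1)$ deleted.

Let $m$ be the number of ones in $p$. The functions $\nu_{p10q}$ and $\nu_{p01q}$ differ only at $k$, where they equal $m+1$ and $m$. So the left side of (11) vanishes unless $k$ is the left endpoint of an arc $\alpha$. In that case it counts the labellings of $(p10q,\pi)$ with

$$H(\alpha)+o_\pi(k)=m+1. \tag{12}$$

Suppose $\alpha\ne(k,k+1)$. Since $\pi$ is noncrossing, $k+1$ is the left endpoint of an arc $\beta$ inside $\alpha$. Then

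$$H(\alpha)+o_\pi(k)+1\le H(\beta)+o_\pi(k+1)\le m+1,$$

so (12) is impossible.

Suppose $\alpha=(k,k+1)$. Then (12) forces $H(\alpha)=m-o_\pi(k-1)$. Deleting $\alpha$ and the letters $10$ lowers both $o$ and $\nu$ by one at all later positions. So $H$ restricts to a labelling of $(pq,\pi')$.

Conversely, take a labelling of $(pq,\pi')$ and give $\alpha$ the forced value. We must check that this value is nonnegative and at least the label of every arc enclosing $\alpha$. If $k=1$, the value is $0$ and no arc encloses $\alpha$. Otherwise, let $j$ be the last left endpoint before $k$, and let $\beta$ be its arc. Then

$$0\le H(\beta)\le\nu_{pq}(j)-o_\pi(j)\le m-o_\pi(k-1)=H(\alpha).$$

Every arc enclosing $\alpha$ equals or encloses $\beta$, so its label is at most $H(\beta)$. This proves (11).

Every nonempty noncrossing matching $\rho$ has an arc $(k,k+1)$. The tensor $\omega_\rho$ is obtained from $\omega_{\rho'}$ by inserting $\omega$ at these two positions. By (11), $\lambda_\pi(\omega_\rho)$ equals $\lambda_{\pi'}(\omega_{\rho'})$ if $\pi$ contains this arc, and $0$ otherwise. Induction from $N=0$ completes the proof. ∎

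## Appendix B. Proof of Lemma 3.2

Taking all $v_r$ in $\{\xi_0,\xi_1\}$ in (4) gives, up to nonzero factors, the $(L+1)^2$ entries of $X$ in the monomial basis. The map $x_i\mapsto X_i$ is injective after complexification, and $X_0=I$. So every affine function on $V$ is a sum of at most $(n+1)(L+1)^2$ terms $X_i[v_1\otimes\dots\otimes v_{2L}]$. Expand every entry of every $A_k$ in this way.

Use the bond indices between $A_k$ and $A_{k+1}$ as the vertices of layer $2Lk$. For each term of each entry of $A_k$, join the corresponding vertices of layers $2L(k-1)$ and $2Lk$ by a new chain of $2L$ steps. Step $r$ of the chain has two parallel edges, with bits $0$ and $1$, weighted by the two coordinates of $v_r$. The edges of its step $L$ have index $i$. By distributivity, this program represents $f$. It has at most $4LD\chi^2(n+1)(L+1)^2$ edges.

For $U\in SU(2)$, replacing every $v_r$ by $Uv_r$ gives a program of the same size with tensors $U^{\otimes N}T_{\mathbf i}$. By (5), it represents $f(U^{-1}x)=f(x)$.

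The entries of $U^{\otimes N}$ are monomials of degree $N$ in the four entries of $U$. These operators therefore span a space of dimension at most $\binom{N+3}3$. Their Haar average lies in this space, so

$$P:=\int_{SU(2)}U^{\otimes N}\,dU=\sum_{j=1}^Jc_j\,U_j^{\otimes N},\qquad J\le\binom{N+3}3.$$

Take the programs for $U_1,\dots,U_J$ and multiply the first-step weights of the $j$th by $c_j$. Identify their initial vertices, and also their final vertices. The resulting program has the invariant tensors $PT_{\mathbf i}$, and it represents $\int f(U^{-1}x)\,dU=f(x)$. ∎

## Appendix C. Proof of Proposition 3.3

**Value of the recursion.** Let $\gamma$ be a path from $u$ in layer $s$ to $u'$ in layer $t$, and let $\gamma_j$ be its vertex in layer $j$. Let $\pi$ be a noncrossing perfect matching of $\{s+1,\dots,t\}$. Define $c_z(\gamma,\pi)$ as the number of maps $H:\pi\to\mathbb Z_{\ge0}$ that satisfy the first condition of (6) and

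$$z+H(\alpha)+o_\pi(j)\le\nu(\gamma_j)\qquad\text{if $j$ is the left endpoint of $\alpha$}.$$

We prove by induction on $t-s$ that

$$Z(u,u',z)=\sum_{\gamma:\,u\to u'}\ \sum_\pi c_z(\gamma,\pi)\,M_\gamma(\omega_\pi). \tag{13}$$

The case $s=t$ is the definition. For $s<t$, the matching $\pi$ splits uniquely into its first arc $\alpha=(s+1,k)$, a matching $\pi_1$ inside $\alpha$, and a matching $\pi_2$ to the right of $\alpha$. The path splits accordingly as $e\,\gamma'\,e'\,\gamma''$, with $e:u\to u_1$ and with $e'$ of step $k$. By the definition of $\omega$,

$$M_\gamma(\omega_\pi)=C_{e,e'}\big(M_{\gamma'}(\omega_{\pi_1})\big)\,M_{\gamma''}(\omega_{\pi_2}).$$

Put $z'=z+H(\alpha)+1$. The conditions on $H$ separate into three groups.

- The conditions on $\alpha$ alone say $z+1\le z'\le\nu(u_1)$.
- On $\pi_1$ we have $o_\pi=1+o_{\pi_1}$. So the labels $H-H(\alpha)$ are those counted by $c_{z'}(\gamma',\pi_1)$.
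- On $\pi_2$ we have $o_\pi=(k-s)/2+o_{\pi_2}$. So the labels are those counted by $c_{z+(k-s)/2}(\gamma'',\pi_2)$.

Hence the right side of (13) satisfies (9), which proves (13). Paths from $u_0$ to layer $N$ correspond bijectively to full paths of the original program, and for them $c_0(\gamma,\pi)=c(w(\gamma),\pi)$. Now (8) gives $f=\sum_{u'}Z(u_0,u',0)$.

**Cutoff.** First allow complex coefficients and complexified features. Call a space $\operatorname{Hom}(S_b,S_a)$ *admissible* if $a,b\le L$ and $a\equiv b\pmod2$. By (3), an equivariant map into an admissible space is a list of at most $L+1$ equivariant maps of type at most $L$. Every $X_i$ lies in an admissible space. So does every $Z(u,u',z)$, by (7).

Composition of matrices in admissible spaces is equivariant and bilinear. By uniqueness of CG products, it takes $O(L^3)$ network operations. The map $C_{e,e'}$ is evaluated in at most three stages:

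1. If $e$ has an index, multiply on the left by $X_{i(e)}$.
2. Apply $C_{e,e'}$ with the matrices $X_i$ omitted.
3. If $e'$ has an index, multiply on the right by $X_{i(e')}$.

The second stage is a fixed linear map between admissible spaces. It is equivariant because $\omega$ is invariant, so by Schur's lemma it only rescales components. Thus each term of (9) takes $O(L^3)$ operations within cutoff $L$.

Storing the real and imaginary parts of each feature gives a real network, larger by a constant factor.

**Size.** After discarding isolated vertices, the graph with counters has $O(KN)$ edges and vertices. For $s<t$ and $z\ge N$, the sum (9) is empty. So there are $O(K^2N^3)$ matrices to compute, in order of increasing $t-s$. Each is a sum of $O(K^2N^3)$ terms. Since $L\le N$, the size is $n+(KN)^{O(1)}$. ∎

## Appendix D. Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* For each feature $a$, let $\bar a$ be the gradient of the output with respect to the value at that node. It has the same type as $a$. Start from $\bar F=1$ and apply the chain rule in reverse order.

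A node $c=\lambda a+\mu b$ contributes $\lambda\bar c$ to $\bar a$ and $\mu\bar c$ to $\bar b$. A node $c=(a\otimes b)_{l'}$ contributes to $\bar a$ the gradient in $a$ of the invariant trilinear form $\langle\bar c,(a\otimes b)_{l'}\rangle$. This gradient is equivariant and bilinear in $(\bar c,b)$, so it is a multiple of a CG product. The same applies to $\bar b$.

Each node therefore adds $O(1)$ features of types already present. Finally, replace the input $y$ by zero. ∎

*Proof of Theorem 4.2.* The invariant $F(x,y)=\langle y,h(x)\rangle$ has a tensor train of length $D+1$ and bond dimension at most $(2l+1)\chi$. Theorem 3.4 and Lemma 4.1 give part 1 for $SO(3)$.

For $O(3)$, let $\iota$ be the action of $-I$ on $V$. Replace each feature $a$ by the pair

$$a^\pm(x)=\tfrac12\big(a(x)\pm a(\iota x)\big).$$

These are $O(3)$-equivariant with opposite parities. The initial features already have definite parity. The two parts of a linear combination or product are computed from the parts of its arguments in $O(1)$ operations. The output $h$ equals one of its two parts. This proves part 1.

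Parts 2 and 3 follow from part 1 and (F1)–(F3). ∎

## Appendix E. Proof of Theorem 4.4

Put $d=\dim V\le n(2L+1)$, and set

$$\delta=\varepsilon^2/12,\qquad\eta=\varepsilon/20,\qquad r=4d/\delta.$$

Integrals $dR$ are with respect to Haar probability measure on $G$.

**Step 1: localizing the orbit.** For $x\in B$ and $z\in V$, let $\mu_{x,z}$ be the probability measure on $G$ with density proportional to $e^{\langle Rx,z\rangle}$. Define

$$\bar m(x,z)=\int Rx\,d\mu_{x,z},\qquad v(x,z)=\int|Rx-\bar m|^2\,d\mu_{x,z}=|x|^2-|\bar m|^2\in[0,1].$$

Differentiation gives $\operatorname{div}_z\bar m=v$. Let $z$ be a centred Gaussian with covariance $\sigma^2I$, where $\sigma=2\sqrt d/\delta$. Gaussian integration by parts gives

$$\mathbb E\,v(x,z)=\sigma^{-2}\,\mathbb E\langle z,\bar m\rangle\le\sqrt d/\sigma=\delta/2.$$

Since $r=2\sigma\sqrt d$, the event $|z|\le r$ has probability at least $3/4$. Conditioned on it, the mean of $v(x,z)$ is at most $\delta$.

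The derivative of $\bar m$ with respect to $x$ in a unit direction $u$ is

$$\int Ru\,d\mu_{x,z}+\int(Rx-\bar m)\langle Ru,z\rangle\,d\mu_{x,z}.$$

Its norm is at most $1+|z|$. So for $|z|\le r$, the function $v(\cdot,z)$ is $(4+2r)$-Lipschitz on $B$.

Choose a net of $B$ with mesh $\theta=\delta/(4+2r)$ and at most $(3/\theta)^d$ points. Draw $K$ independent samples $z_k$ from the conditioned Gaussian. At each net point, Hoeffding's inequality bounds the probability that their average of $v$ exceeds $2\delta$ by $e^{-2K\delta^2}$. For some $K=O(d\delta^{-2}\log(d/\delta))$, a union bound therefore gives $z_1,\dots,z_K$ of norm at most $r$ with

$$\frac1K\sum_kv(x,z_k)\le3\delta=\varepsilon^2/4\qquad\text{for all }x\in B. \tag{14}$$

**Step 2: polynomial weights.** Let $P$ be a Taylor polynomial of the exponential with $|P(t)e^{-t}-1|\le\eta$ on $[-r,r]$. Degree $O(r+\log(1/\eta))$ suffices. Put

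$$Q_k(x)=\int P(\langle Rx,z_k\rangle)\,dR,\qquad b=e^{-r}/2.$$

On $B$ we have $e^{-2r}/4\le bQ_k\le1$. Define the invariant polynomial

$$y_k=b\prod_{j=0}^{J-1}\Big(1+(1-bQ_k)^{2^j}\Big).$$

Then $y_kQ_k=1-(1-bQ_k)^{2^J}$. For a suitable $J=O(r+\log(1/\eta))$, this lies in $[1-\eta,1]$ on $B$.

For $x\in B$, the measure $d\mu_k=y_k(x)P(\langle Rx,z_k\rangle)\,dR$ is thus positive, with mass in $[1-\eta,1]$. Its density relative to $\mu_{x,z_k}$ lies between $(1-\eta)^2/(1+\eta)$ and $(1+\eta)/(1-\eta)$. Consequently

$$\|\mu_k-\mu_{x,z_k}\|_1\le3\eta. \tag{15}$$

With $u_a$ the chosen basis of $V_l$, define

$$m_k(x)=\int Rx\,d\mu_k,\qquad t_{ka}(x)=\frac1K\int R^{-1}u_a\,d\mu_k .$$

These formulas define polynomials on $V$. By right invariance of Haar measure, $m_k$ is invariant and $t_{ka}$ is equivariant. Also $m_k(B)\subseteq B$.

**Step 3: size.** Apart from the factor $y_k(x)$, the integrands defining $Q_k$, $m_k$ and $t_{ka}$ are polynomials of degree $O(L\deg P)$ in the nine entries of $R$. They lie in a fixed space of functions on $G$ of dimension $(L\deg P)^{O(1)}$.

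Point evaluations span the dual of this space. So each integral is a linear combination of $(L\deg P)^{O(1)}$ values of its integrand, with nodes and weights independent of $x$. The integrals therefore have formulas of size $(nL/\varepsilon)^{O(1)}$, and Theorem 4.2(2) computes them within cutoff $L$. Repeated squaring computes $y_k$ from $Q_k$ with $O(J)$ scalar features. The total size is $(nL/\varepsilon)^{O(1)}$.

**Step 4: error.** Fix $x\in B$. By (15), $|m_k-\bar m(x,z_k)|\le3\eta$. Using (15) again, together with $|Rx-\bar m|\le2$, gives

$$\int|Rx-m_k|\,d\mu_k\le\sqrt{v(x,z_k)}+9\eta. \tag{16}$$

Since $h(x)=R^{-1}h(Rx)$, the difference inside the norm in (10) equals

$$\frac1K\sum_k\Big[\big(1-\mu_k(G)\big)h(x)+\int R^{-1}\big(h(Rx)-\Phi(m_k)\big)\,d\mu_k\Big].$$

We have $|h(Rx)-\Phi(m_k)|\le|Rx-m_k|+\sup_B|h-\Phi|$. By (14), (16) and Cauchy–Schwarz, the norm of the difference is at most

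$$\eta+\varepsilon/2+9\eta+\sup_B|h-\Phi|=\varepsilon+\sup_B|h-\Phi|.\qquad∎$$

## Appendix F. Proof of Theorem 5.1

Hilbert's finiteness theorem and Weyl's polarization theorem [15] give the following. For a fixed representation $W$ of $G$, the algebras $\mathbb R[W^m]^G$ are generated in degree bounded independently of $m$.

Take $W$ to be the sum of all irreducible representations of type at most $L$. The same bound holds for every subrepresentation of $W^m$, by restriction. Equivariant maps $V\to V_{l'}$ correspond to invariants of $V\oplus V_{l'}$ that are linear in the last argument. Hence there is $\beta=\beta(L)\ge1$ such that, for all $l'\le L$, the module of these maps is generated in degree at most $\beta$.

For each type and parity, choose a multihomogeneous basis of the equivariant maps of degree at most $\beta$. Together these bases form a set $\mathcal B$ with $n^{O_L(1)}$ elements.

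Consider the equivariant maps of one type and one multidegree, of total degree at most $2\beta$. They form a space of dimension at most $(2L+1)^{2\beta+1}$. It is spanned by products of an element of $\mathcal B$ with at most $2\beta$ of the $g_i$. Each of its elements is therefore a linear combination of $O_L(1)$ such products. This applies in particular to every CG product of two elements of $\mathcal B$.

Now traverse the network of Theorem 4.2 and represent each feature as

$$\sum_{b\in\mathcal B}p_b(g_1,\dots,g_k)\,b.$$

The initial features have constant coefficients $p_b$. A linear combination takes $O(|\mathcal B|)$ arithmetic operations on the coefficients. A CG product takes $O_L(|\mathcal B|^2)$, by bilinearity and the preceding paragraph.

Finally, the same dimension argument writes each $b\in\mathcal B$ of the output type as a linear combination of $O_L(1)$ terms. Each term is some $t_j$ times at most $\beta$ of the $g_i$. Substituting gives the $q_j$, with total circuit size $n^{O_L(1)}S$. ∎

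## Appendix G. Proofs of Propositions 4.3 and 5.3

*Proof of Proposition 4.3.* Expand the output of the network as a linear combination of trees of CG products. Its multilinear part consists of the trees that contain each input once. Subtrees containing no input only contribute scalar factors.

Each such tree has a node whose value is a multiple of $(x_i\otimes x_j)_l$ with $l\le L'$. By uniqueness of CG products, the value of the tree is a multiple of

$$\langle(x_i\otimes x_j)_l,(x_k\otimes x_m)_l\rangle,$$

where $k,m$ are the other two indices. There are three ways to pair the four inputs, so these invariants span at most $3(L'+1)$ dimensions. The space of all multilinear invariants has dimension $2L+1$. ∎

*Proof of Proposition 5.3.* By Wick's formula, (2) is the hafnian of the matrix $(x_i\cdot x_j)$. Homogeneous polynomials of degree $n$ in $\zeta$ form a space of dimension $\binom{n+2}2$. On this space, the expectation is a linear combination of that many point evaluations. So (2) has a tensor train of length $n$ and bond dimension $O(n^2)$.

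Corollary 5.2 gives a circuit of size $n^{O(1)}$ in the inner products. The resulting polynomial identity also holds for complex vectors. Every complex symmetric matrix of rank at most 3 is the matrix $(x_i\cdot x_j)$ of some vectors in $\mathbb C^3$. This proves the first claim.

For the second claim, keep only the monomials that are multilinear in the inputs. Evaluate at $x_j=(1,\pm\sqrt{-1},0)$, using each sign $n/2$ times. All triple products vanish. An inner product is $0$ for equal signs and $2$ for opposite signs.

The hafnian therefore equals $2^{n/2}(n/2)!\ne0$ at all $\binom n{n/2}$ of these points. A multilinear monomial is nonzero at no more than $2^{n/2}$ of them. Hence the number of monomials is at least

$$\binom n{n/2}2^{-n/2}\ge\frac{2^{n/2}}{n+1}.\qquad∎$$
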